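# Online Kernel Selection by Mistakes: Which Kernel Is Selected?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel selection (OKS) for classification updates one sampled kernel Perceptron per example and returns the kernel with the fewest importance-weighted mistakes. Existing analyses bound the mistakes from above, but do not say which kernel is returned. We answer this question for i.i.d. data and universal kernels under a no-ties condition. (i) OKS selects the kernel of least Gini impurity, whose Bayes error can be almost twice the best available. (ii) When several kernels tie and contain their noisy regression functions, the weights have an explicit diffusion limit that does not depend on any RKHS norm. In particular, the choice among well-specified Gaussian bandwidths is asymptotically uniform. (iii) Under uniform sampling, which includes the classical kernel Perceptron, the limiting cumulant generating function of the mistake counts has a closed form. It gives the exact error exponent of the selection. (iv) The same mistakes nevertheless identify the best kernel. Selecting by the longest error-free streak is consistent for every distribution and all bounded kernels, universal or not.

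## Introduction

A kernel classifier can only use the information that its kernel retains. When the candidate kernels are built on different features, a poor choice therefore causes an error that further training cannot remove. The usual safeguard is to train a classifier for every candidate, which is expensive.

Yang et al. (2012) proposed a cheaper procedure, online kernel selection. Its classification version samples one kernel per example. If the Perceptron of that kernel errs, it is updated and its weight is discounted. In their experiments the Perceptrons are finally discarded, and an SVM is trained with the kernel of largest weight. The product of the algorithm is thus the identity of one kernel.

Their guarantee concerns a different quantity. It bounds the expected number of mistakes by the hinge loss of the best predictor, plus a term of order $\sqrt T$ that grows with the norm of that predictor. This suggests that OKS prefers kernels with small hinge loss and, among those, kernels that achieve it with a small norm. Upper bounds cannot confirm this, because selection depends on differences between mistake counts.

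In this work, we ask **which kernel OKS selects**, and we show that both suggestions fail. Let $g$ be the conditional mean of the label given the features seen by a universal kernel. At order $T$, the mistake count depends only on $\mathrm E g^2$. At order $\sqrt T$, in the well-specified case, it depends in addition only on $\mathrm E g^4$. The Bayes error is determined by $\mathrm E|g|$, which appears in the extreme lower tail of the count. We compute this tail exactly, and give a selection rule that recovers the best error from rare error-free stretches.

## Related Work

OKS builds on online multiple kernel learning (Jin, Hoi, and Yang 2010). Later work improved the regret guarantees, under full information (Foster et al. 2017) and with one kernel per trial. For the latter setting, Li and Liao (2022) obtain regret $O(U\sqrt{mT}\ln^{2/3}T)$ for Lipschitz losses, $m$ kernels and norm bound $U$. These results do not determine the distribution of the selected kernel. Diffusion limits have been used to study bandit algorithms with i.i.d. rewards (Kuang and Wager 2024). Here each arm is a Perceptron that keeps changing on noisy data, and its losses depend on how it was sampled.

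Our work is also related to the analysis of the kernel Perceptron (Aizerman, Braverman, and Rozonoer 1964). Its known mistake bounds are one-sided and use a margin or a surrogate loss (Novikoff 1962; Freund and Schapire 1999; Mohri and Rostamizadeh 2013). The closest earlier idea is due to Gelfand et al. (2010), who observe that bounded Perceptron weights force the predictions to match moments of the data. Our first theorem is a short population version of that observation. Its limit is the nearest-neighbor risk of Cover and Hart (1967). For SVMs, the corresponding limiting fraction of support vectors is twice the Bayes error under suitable conditions (Steinwart 2003). We know of no earlier fluctuation law or exact tail for the mistakes of the kernel Perceptron.

Keeping the longest-surviving hypothesis is the idea of the pocket algorithm (Gallant 1990). Its convergence theorem (Gallant 1990; Muselli 1997) concerns the training error on a finite set that is sampled repeatedly. Our result concerns the population error after one pass in an arbitrary RKHS. The length of the streak obeys a law of the type found by Erdős and Rényi (1970) for coin tosses.

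Our contributions are (i) the criterion that OKS minimizes and its sharp approximation ratio; (ii) the limit law of the weights when that criterion ties; (iii) the exact large deviations of the mistake counts under uniform sampling; and (iv) a consistent selection rule that uses the same feedback.

## The Kernel Selected by OKS

In this section, we state the algorithm and study its mistake counts at three scales. We then present the new selection rule. Complete proofs of the theorems are in the appendix.

We begin with notation. The examples $(\mathbf x_t,y_t)$ are i.i.d. copies of $(\mathbf x,y)$, with $y\in\{-1,1\}$. The kernels $\kappa_1,\dots,\kappa_m$ are measurable, satisfy $\kappa_i(\mathbf x,\mathbf x)\le1$, and have separable RKHSs $\mathcal H_i$. We write $\phi_i(\mathbf x)=\kappa_i(\mathbf x,\cdot)$, use $\|\cdot\|$ for the RKHS norm, and put $\|u\|_1=\mathrm E|u(\mathbf x)|$. Define

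$$g_i(\mathbf x)=\mathrm E[y\mid\phi_i(\mathbf x)],\qquad B_i=\frac{1-\mathrm E|g_i|}{2},\qquad G_i=\frac{1-\mathrm Eg_i^2}{2},\qquad \sigma_i^2=\frac{1-\mathrm Eg_i^4}{2}.$$

Thus $B_i$ is the Bayes error and $G_i$ is the conditional Gini impurity of the features seen by $\kappa_i$. Let $I$ be the set of indices that minimize $G_i$.

Algorithm 1 restates Algorithm 2 of Yang et al. (2012). Their step size $\lambda$ only rescales the predictors, so we set it to 1. We also allow $\delta=1$, which gives uniform sampling.

**Algorithm 1** OKS for Classification

1. **Input:** kernels $\kappa_1,\dots,\kappa_m$, $\delta\in(0,1]$, $\eta>0$
2. **Initialization:** $f_i^1=0$ and $L_i^0=0$ for all $i$
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Set $q_i^t=e^{-\eta L_i^{t-1}}/\sum_je^{-\eta L_j^{t-1}}$ and $p_i^t=(1-\delta)q_i^t+\delta/m$
5. &emsp;Draw $i_t\sim\mathbf p_t$ independently of $(\mathbf x_t,y_t)$
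6. &emsp;Let $a_i^t=\mathbb 1(i_t=i)/p_i^t$ and $z_i^t=\mathbb 1(y_tf_i^t(\mathbf x_t)\le0)$
7. &emsp;Update $L_i^t=L_i^{t-1}+a_i^tz_i^t$ and $f_i^{t+1}=f_i^t+a_i^tz_i^ty_t\phi_i(\mathbf x_t)$
8. **end for**
9. **Output:** $\mathbf q_{T+1}$ and $k_T\in\arg\max_iq_i^{T+1}=\arg\min_iL_i^T$

Only the sampled kernel has to be evaluated. We put $b=m/\delta$, so that $a_i^t\in\{0\}\cup[1,b]$. In all limits, the distribution, the kernels and $\delta$ are fixed, while $\eta$ may depend on $T$.

Except in Theorem 6, we assume that every kernel satisfies two conditions.

- **(A1) No ties.** For independent instances, $\Pr(\kappa_i(\mathbf x,\mathbf x')=\kappa_i(\mathbf x,\mathbf x''))=0$.
- **(A2) Universality on its own features.** Every bounded measurable function of $\phi_i(\mathbf x)$ is the $L^1$ limit of a sequence in $\mathcal H_i$ that is bounded in supremum norm.

Both hold for a Gaussian or Laplace kernel on any feature vector that has a density. Spheres are then null sets, and the RKHS is uniformly dense in the continuous functions vanishing at infinity (Sriperumbudur, Fukumizu, and Lanckriet 2011). Different kernels may use different feature vectors.

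### The Selection Criterion

Our starting point is the following identity, which holds for every $h\in\mathcal H_i$ by Step 7:

$$L_i^T=\sum_{t=1}^Ta_i^tz_i^t\big(1-y_th(\mathbf x_t)\big)+\langle f_i^{T+1},h\rangle.\tag{1}$$

The last term is $O(\sqrt T)$, so we are free to choose $h$. For $h=g_i$, the conditional mean of a summand is the same whichever label the Perceptron predicts. This gives a two-sided bound.

**Theorem 1.** *For every $i$, $h\in\mathcal H_i$, $\eta>0$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*

$$|L_i^T-TG_i|\le T\|g_i-h\|_1+4b(1+\|h\|)\sqrt{T\ln(2/\epsilon)}.$$

For comparison, the smallest hinge risk of a function of $\phi_i(\mathbf x)$ is $2B_i$. The hinge-loss bound therefore ranks kernels by $B_i$, whereas the algorithm ranks them by $G_i$.

**Corollary 2.** *We have $\Pr(k_T\notin I)\le e^{-\Omega(T)}$. With $B_*=\min_iB_i$, every $k\in I$ satisfies*

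$$B_k\le2B_*(1-B_*).$$

*This is sharp. Whenever $0<\beta<\beta'<2\beta(1-\beta)$, there are a distribution and two Gaussian kernels with $B_1=\beta$, $B_2=\beta'$ and $I=\{2\}$.*

*Proof.* If $I$ contains all indices, the first claim is trivial. Otherwise let $\Delta=\min_{j\notin I}G_j-\min_iG_i$, and use (A2) to choose $h_i$ with $\|g_i-h_i\|_1\le\Delta/8$. Theorem 1 gives $|L_i^T/T-G_i|\le\Delta/4$ for all $i$, except with probability $e^{-\Omega(T)}$. On this event $k_T\in I$.

Since $(\mathrm E|g_i|)^2\le\mathrm Eg_i^2\le\mathrm E|g_i|$, we have the Cover–Hart inequalities $B_i\le G_i\le2B_i(1-B_i)$. Hence $B_k\le\min_iG_i\le2B_*(1-B_*)$.

For sharpness, let $y$ be uniform. Let $v_1=-y$ with probability $\beta$, and $v_1=y$ otherwise. Let $v_2=0$ with probability $2\beta'$, and $v_2=y$ otherwise. Obtain the $i$th coordinate of $\mathbf x$ by adding independent uniform noise on $[-1/4,1/4]$ to $v_i$, and let $\kappa_i$ be a Gaussian kernel on that coordinate. Then $|g_1|=1-2\beta$ and $|g_2|\in\{0,1\}$. It follows that $B_1=\beta$, $G_1=2\beta(1-\beta)$ and $B_2=G_2=\beta'$. □

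### The Limit Law of the Weights

All universal kernels on the same features have the same impurity, so ties in Corollary 2 are common. We resolve them for $\eta=c/\sqrt T$, the order used by Yang et al. (2012). For $\mathbf u\in\mathbb R^I$ and $i\in I$, let

$$Q_i(\mathbf u)=\frac{e^{-u_i}}{\sum_{j\in I}e^{-u_j}},\qquad P_i(\mathbf u)=(1-\delta)Q_i(\mathbf u)+\frac\delta m,$$

and put $Q_j=0$ for $j\notin I$.

**Theorem 3.** *Let $\eta=c/\sqrt T$ with $c>0$. Suppose that, for every $i\in I$, $g_i\in\mathcal H_i$ and $|g_i|<1$ almost surely. Let $\mathbf U$ solve*

$$dU_i=\frac{c\,\sigma_i}{\sqrt{P_i(\mathbf U)}}\,dW_i\quad(i\in I),\qquad\mathbf U(0)=\mathbf 0,\tag{2}$$

*where the $W_i$ are independent Brownian motions. Then $\mathbf q_{T+1}$ converges in distribution to $Q(\mathbf U(1))$, and for $i\in I$,*

$$\Pr(k_T=i)\to\Pr\Big(U_i(1)=\min_{j\in I}U_j(1)\Big).$$

*In particular, if the kernels in $I$ have the same regression function, each is selected with probability tending to $1/|I|$. The same is then true of a kernel drawn from $\mathbf q_{T+1}$.*

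The norm term in the known mistake bound has order $\sqrt T$, which is exactly the scale that would change the limit law of the weights. Theorem 3 shows that no such term is present in the actual count. The kernels affect the limit only through $\mathrm Eg_i^2$ and $\mathrm Eg_i^4$.

### The Exact Tail of the Mistake Count

The function $h$ in (1) can also be chosen to make an exponential moment independent of the prediction. Define

$$\rho_i(\theta)=\frac12+\frac12\,\mathrm E\sqrt{g_i^2+(1-g_i^2)e^{2\theta}}.$$

**Theorem 4.** *Let $\delta=1$, and let $M_i=L_i^T/m$ be the number of mistakes that kernel $i$ makes when sampled. For all $\theta_1,\dots,\theta_m\in\mathbb R$,*

$$\lim_{T\to\infty}\frac1T\ln\mathrm E\exp\Big(\sum_{i=1}^m\theta_iM_i\Big)=\ln\Big(\frac1m\sum_{i=1}^m\rho_i(\theta_i)\Big).$$

For $m=1$, this is a formula for the classical kernel Perceptron. Its hypothesis is a Markov chain in an infinite-dimensional space, yet the limit depends only on the distribution of $|g_1|$. For $m\ge2$, we obtain the exact exponent in Corollary 2.

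**Corollary 5.** *Let $\delta=1$, $m\ge2$, $I=\{1\}$ and $G_1>0$. Then*

$$\lim_{T\to\infty}\frac1T\ln\Pr(k_T\ne1)=\max_{j\ne1}\ \inf_{\theta\in\mathbb R}\ \ln\frac{\rho_1(\theta)+\rho_j(-\theta)+m-2}{m}.$$

*Proof.* Fix $j\ne1$ and call the logarithm on the right $\Gamma(\theta)$. By Theorem 4, it is the limit of $T^{-1}\ln\mathrm Ee^{\theta(M_1-M_j)}$. It is finite and differentiable on $\mathbb R$. Under these conditions, the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) gives a large deviation principle for $(M_1-M_j)/T$ with rate $\Gamma^*(v)=\sup_\theta(\theta v-\Gamma(\theta))$.

We have $\Gamma'(0)=(G_1-G_j)/m<0$. Since $G_1>0$, we also have $\Gamma(\theta)/\theta\to1$ as $\theta\to\infty$. Thus the convex function $\Gamma^*$ is nondecreasing to the right of $\Gamma'(0)$ and finite near 0, hence continuous at 0. Both $\Pr(M_1>M_j)$ and $\Pr(M_1\ge M_j)$ therefore have exponent $-\Gamma^*(0)=\inf\Gamma$. Finally,

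$$\max_{j\ne1}\Pr(M_1>M_j)\le\Pr(k_T\ne1)\le\sum_{j\ne1}\Pr(M_1\ge M_j).\qquad\square$$

### Kernel Selection by the Longest Streak

The derivatives of $\rho_i$ at zero involve only even moments of $g_i$. For example, $\rho_i'(0)=G_i$ and $\rho_i''(0)=\sigma_i^2$. The Bayes error appears in the limit $\rho_i(-\infty)=1-B_i$. This suggests looking at stretches without mistakes, as in Algorithm 2.

**Algorithm 2** OKS with Selection by the Longest Streak

1. **Initialization:** $r_i=S_i=0$ for all $i$, and $\hat k=1$, $\hat f=0$
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Run trial $t$ of Algorithm 1, and let $i=i_t$
4. &emsp;Set $r_i\leftarrow(r_i+1)(1-z_i^t)$
5. &emsp;If $r_i>\max_jS_j$, set $(\hat k,\hat f)\leftarrow(i,f_i^t)$
6. &emsp;Set $S_i\leftarrow\max(S_i,r_i)$
7. **end for**
8. **Output:** $\hat k$, $\hat f$, and $\hat R_i=1-T^{-1/S_i}$, with $\hat R_i=1$ if $S_i=0$

The added steps need no kernel evaluations:

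- **Step 4** counts the consecutive correct predictions of kernel $i$ on the trials in which it is sampled.
- **Step 5** records the holder of the longest streak. The predictor $\hat f$ is an initial segment of one support vector list, so a pointer suffices.
- **Step 8** converts the longest streak of each kernel into an estimate of its best achievable error.

Let $\mathrm{err}(f)=\Pr(yf(\mathbf x)\le0)$ and $R_i=\inf_{f\in\mathcal H_i}\mathrm{err}(f)$. Under (A2), approximating a Bayes classifier shows that $R_i=B_i$.

**Theorem 6.** *Without assuming (A1) or (A2), for every distribution and every choice of $\eta$,*

$$\hat R_i\to R_i\ \text{ for all }i,\qquad\mathrm{err}(\hat f)\to\min_iR_i$$

*in probability. Consequently, $\Pr(R_{\hat k}=\min_iR_i)\to1$.*

The theorem covers linear and polynomial kernels, and its benchmark is the classification error itself. We claim no useful rate, since the streaks grow only logarithmically in $T$ when $R_i>0$.

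## Case Studies

In this section, we evaluate the formulas on two selection tasks. All numbers are limits given by the theorems.

**Choosing features.** Take the distribution in Corollary 2 with $\beta=0.10$ and $\beta'=0.17$. Table 1 shows that OKS selects the second kernel with probability tending to one. Every classifier trained with that kernel has error at least $0.17$. From the same run, Algorithm 2 returns the first kernel and a classifier whose error tends to $0.10$.

Table 1: Limiting values for two kernels. The preferred value is in bold.

| Kernel | Bayes error | Best hinge risk | $L_i^T/T$ | $S_i/\ln T$ |
|---|---|---|---|---|
| 1 (flipped copy of the label) | **0.10** | **0.20** | 0.18 | **9.49** |
| 2 (partly erased copy) | 0.17 | 0.34 | **0.17** | 5.37 |

**Choosing a bandwidth.** Take $m$ Gaussian kernels on the same features, which have a density. Suppose that their common regression function $g$ is nonzero, satisfies $|g|<1$, and lies in the RKHS of the widest kernel. It then lies in all $m$ spaces, because Gaussian RKHSs are nested (Steinwart and Christmann 2008, Section 4.4).

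Its norms in these spaces can differ by arbitrarily large factors. Indeed, Cauchy–Schwarz gives $(\mathrm Eg^2)^2\le\|g\|^2\,\mathrm E\kappa_i(\mathbf x,\mathbf x')$, and the last factor vanishes as the bandwidth shrinks. Nevertheless, Theorem 3 shows that OKS selects each bandwidth with limiting probability $1/m$.

## Conclusions

Among universal kernels, OKS for classification minimizes Gini impurity, and it breaks well-specified ties without regard to RKHS norms. Under uniform sampling, its mistake counts have an explicit large deviation law. Its longest streaks identify the best classification error for arbitrary bounded kernels.

Our results concern one pass over i.i.d. data with a fixed set of kernels. We have not determined the error exponent under adaptive sampling, the limit law of the weights when $g_i\notin\mathcal H_i$, or the limiting mistake rate of a general non-universal kernel.

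## Appendix

We write $\mathrm E_t$ for expectation given the trials before $t$, and $\mathrm E_{\mathbf x}$ for expectation over a fresh instance. When discussing one kernel, we drop its index. Let $s^t=\operatorname{sign}f^t$, and let $t_0$ be the first trial in which the kernel is sampled, continuing the run beyond $T$ if necessary. Then $\mathrm Et_0\le b$, $\mathrm E_ta^t=1$ and $\mathrm E_t(a^t)^2=1/p^t\le b$.

**Lemma 7.** *We always have $\|f^{t+1}\|\le b\sqrt t$. Under (A1), almost surely on $\{t>t_0\}$, $f^t(\mathbf x)\ne0$ for almost every $\mathbf x$, and*

$$\mathrm E_t\big[a^tz^t(1-y_tg(\mathbf x_t))\big]=G,\tag{3}$$

$$\mathrm E_t\big[(a^tz^t)^2(1-y_tg(\mathbf x_t))^2\big]=\frac{\sigma^2+\frac12\mathrm E_{\mathbf x}[(s^t-g)g(1-g^2)]}{p^t},\tag{4}$$

$$\mathrm E_t\langle f^{t+1}-f^t,h\rangle=\tfrac12\mathrm E_{\mathbf x}[(g-s^t)h]\qquad(h\in\mathcal H).\tag{5}$$

*Proof.* An update occurs only when $y_tf^t(\mathbf x_t)\le0$, so it increases $\|f^t\|^2$ by at most $b^2$.

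By (A1), for almost every $\mathbf x$ the variable $\kappa(\mathbf x_r,\mathbf x)$ has no atoms. Also, $\mathbf x_r$ is independent of $(f^r,a^r)$. By Fubini's theorem, almost surely on $\{a^r>0\}$, both functions $f^r\pm a^r\phi(\mathbf x_r)$ vanish only on a null set. Trial $t_0$ causes an update, so every $f^t$ with $t>t_0$ is one of these functions.

Suppose the prediction at $\mathbf x$ is $s\in\{-1,1\}$. Given $\phi(\mathbf x)$, a mistake has probability $(1-sg)/2$, and on a mistake $y=-s$. Equations (3)–(5) follow, in order, from

$$(1-sg)(1+sg)=1-g^2,$$

$$(1-sg)(1+sg)^2=1-g^4+(s-g)g(1-g^2),$$

$$-s(1-sg)=g-s.\qquad\square$$

### Proof of Theorem 1

Let $C=b(1+\|h\|)$, and recall that $|h(\mathbf x)|\le\|h\|$. Define $X_t=a^tG$ for $t\le t_0$, and $X_t=a^tz^t(1-y_th(\mathbf x_t))$ for $t>t_0$. These variables differ from the summands in (1) only at $t_0$, and there by at most $C$. By Lemma 7,

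$$\Big|L^T-\sum_{t=1}^TX_t\Big|\le C+b\|h\|\sqrt T\le2C\sqrt T.$$

For $t\le t_0$ we have $\mathrm E_tX_t=G$. For $t>t_0$, equation (3) gives $|\mathrm E_tX_t-G|\le\|g-h\|_1$. Since $|X_t|\le C$, the Azuma–Hoeffding inequality gives, with probability at least $1-\epsilon$,

$$\Big|\sum_{t=1}^T(X_t-\mathrm E_tX_t)\Big|\le C\sqrt{2T\ln(2/\epsilon)}.$$

Adding the three bounds and using $2/\sqrt{\ln2}+\sqrt2<4$ proves the theorem. □

### Proof of Theorem 3

We need two lemmas. The first removes the last term of (1) at scale $\sqrt T$. The second averages out the dependence of (4) on the current hypothesis.

**Lemma 8.** *If $|g|<1$ almost surely, then for every $h\in\mathcal H$, uniformly in $\eta$,*

$$\max_{t\le T+1}\mathrm E|\langle f^t,h\rangle|=o(\sqrt T).$$

*Proof.* Let $\Psi(f)=\mathrm E_{\mathbf x,y}\max(0,-yf(\mathbf x))$ and $\psi_n=\mathrm E\Psi(f^n)$. For $r\le n$, expanding the square gives

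$$\mathrm E_n\|f^{n+1}-f^r\|^2\le\|f^n-f^r\|^2-2\Psi(f^n)+2\Psi(f^r)+b.$$

Taking expectations and summing yields $\sum_{n=r}^t(\psi_n-\psi_r)\le b(t-r+1)/2$.

We now use the suffix-averaging argument of Shamir and Zhang (2013). Let $A_k$ be the average of $\psi_{t-k+1},\dots,\psi_t$. Taking $r=t-k$ gives $A_{k+1}\le\psi_{t-k}+b/2$. Hence

$$kA_k=(k+1)A_{k+1}-\psi_{t-k}\le kA_{k+1}+b/2.$$

Since $\psi_1=0$, we have $A_t\le b/2$, and therefore $\psi_t=A_1\le\frac b2(2+\ln t)$.

Let $\mathcal V$ be the subspace of vectors $v=\mathrm E_{\mathbf x}[(1-|g|)u\phi]$ with $u$ bounded and measurable. Because $2\Psi(f)=\mathrm E_{\mathbf x}[|f|-gf]\ge\mathrm E_{\mathbf x}[(1-|g|)|f|]$, every such vector satisfies

$$\mathrm E|\langle f^t,v\rangle|\le2\|u\|_\infty\psi_t=O(\ln T).$$

If $v\perp\mathcal V$, taking $u=v$ shows that $v(\mathbf x)=0$ almost surely, so $\langle f^t,v\rangle=0$ almost surely. The claim thus holds on the dense subspace $\mathcal V+\mathcal V^\perp$. It extends to all of $\mathcal H$ because $\|f^t\|\le b\sqrt T$. □

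**Lemma 9.** *For every bounded measurable function $u$ of $\phi(\mathbf x)$, uniformly in $\eta$ and $0\le r<t\le T$,*

$$\mathrm E\Big|\sum_{n=r+1}^t\mathrm E_{\mathbf x}[(g-s^n)u]\Big|=o(T).$$

*Proof.* First let $u=h\in\mathcal H$. By (5), the sum differs from $2\langle f^{t+1}-f^{r+1},h\rangle$ by a martingale with bounded increments and a term of size $O(t_0)$. Its expected absolute value is therefore $O(\sqrt T)$. Replacing a general $u$ by $h$ changes the sum by at most $2T\|u-h\|_1$, so (A2) completes the proof. □

We use the following special case of Ethier and Kurtz (1986, Chapter 7, Theorem 4.1). Let $D$ be a bounded Lipschitz matrix-valued function. For each $T$, let $(\mathbf U^t)_{t\le T}$ be a martingale starting at zero, with increments $\Delta\mathbf U^t$ uniformly $O(T^{-1/2})$. Suppose that, in probability,

$$\max_{t\le T}\Big\|\sum_{n\le t}\Big(\mathrm E_n[\Delta\mathbf U^n(\Delta\mathbf U^n)^\top]-\frac1T(DD^\top)(\mathbf U^{n-1})\Big)\Big\|\to0.\tag{6}$$

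Then $\mathbf U^T$ converges in distribution to the value at time 1 of the solution of $d\mathbf U=D(\mathbf U)d\mathbf W$ started at zero.

**The martingale.** Write $G$ for the common value of $G_i$ on $I$. Introduce auxiliary independent uniform signs $\omega_t$, and include them in the history. For $i\in I$, put

$$X_i^t=a_i^tz_i^t(1-y_tg_i(\mathbf x_t)),\qquad U_i^t=\eta\sum_{n\le t}\big(X_i^n-\mathrm E_nX_i^n+G\omega_n\big).$$

Up to and including the first trial $t_{0,i}$ of kernel $i$, we have $\mathrm E_nX_i^n=2G$. Afterwards it equals $G$. Applying (1) with $h=g_i$ gives

$$\eta L_i^t=U_i^t+\eta G\sum_{n\le t}(1-\omega_n)+e_i^t,\qquad e_i^t=\eta G\min(t,t_{0,i})+\eta\langle f_i^{t+1},g_i\rangle.$$

The middle term is common to all $i\in I$, and $\max_{t\le T}\mathrm E|e_i^t|\to0$ by Lemma 8.

Fix $\alpha\in(0,1)$. For $j\notin I$ and $i\in I$, Theorem 1 and (A2) give $\eta(L_j^t-L_i^t)\to\infty$ in probability, uniformly over $\alpha T\le t\le T$. The function $Q$ is Lipschitz and invariant under common shifts. Therefore

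$$\max_{\alpha T\le t\le T}\mathrm E\|\mathbf q_{t+1}-Q(\mathbf U^t)\|\to0.\tag{7}$$

**The covariance.** We verify (6) for $D(\mathbf u)=\operatorname{diag}(c\sigma_i/\sqrt{P_i(\mathbf u)})$. The trials $n\le\max_it_{0,i}$ contribute $O(1/T)$ in expectation, so they can be ignored.

For later trials and $i\ne j$, we have $X_i^nX_j^n=0$. The off-diagonal conditional covariance is thus $\eta^2(-G^2+G^2)=0$. By (4), the diagonal entry is

$$\frac{c^2}{T}\cdot\frac{\sigma_i^2+d_i^n}{p_i^n},\qquad d_i^n=\tfrac12\mathrm E_{\mathbf x}[(s_i^n-g_i)g_i(1-g_i^2)].$$

Both $p_i^n$ and $P_i$ are at least $1/b$. By (7), with $\alpha$ arbitrarily small, replacing $p_i^n$ by $P_i(\mathbf U^{n-1})$ has total expected absolute cost $o(1)$. It remains to prove

$$\mathrm E\max_{t\le T}\Big|\frac1T\sum_{n\le t}\frac{d_i^n}{P_i(\mathbf U^{n-1})}\Big|\to0.$$

Divide the trials into $J$ blocks of length at most $\lceil T/J\rceil$, and freeze $\mathbf U$ at the start of each block. The function $1/P_i$ is bounded and Lipschitz, and the expected displacement of the martingale within a block is $O(J^{-1/2})$. Freezing therefore costs $O(J^{-1/2})$. After freezing, each complete block contributes $o(1)$ by Lemma 9, and an incomplete block contributes $O(1/J)$. Letting first $T$ and then $J$ tend to infinity proves (6).

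**The selection probabilities.** We conclude that $\mathbf U^T$ converges in distribution to $\mathbf U(1)$, and (7) gives the limit of $\mathbf q_{T+1}$.

The coefficients of (2) are smooth and bounded, with bounded derivatives. They are uniformly elliptic because $\sigma_i>0$. Such an equation has a unique solution, and $\mathbf U(1)$ has a density (Friedman 1975, Chapters 5 and 6). Its smallest coordinate is thus almost surely unique, which gives the limit of $\Pr(k_T=i)$.

If the $\sigma_i$ are equal on $I$, equation (2) is invariant under permutations of the coordinates. By uniqueness, $\mathbf U(1)$ is exchangeable. Both selection rules then have the uniform limit. □

### Proof of Theorem 4

Fix $\theta\in\mathbb R$ and $g\in[-1,1]$, and let $\pi=(1+g)/2$. Consider the following equation in $u$:

$$1-\pi+\pi e^{\theta+u}=\pi+(1-\pi)e^{\theta-u}.\tag{8}$$

For a label with mean $g$, the left side is the mean of $e^{z(\theta+yu)}$ when the prediction is $-1$. The right side is its mean when the prediction is $+1$.

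The left side minus the right side is strictly increasing in $u$. It equals $(1-\pi)(1-e^{2\theta})$ at $u=-\theta$, and $\pi(e^{2\theta}-1)$ at $u=\theta$. Hence (8) has a unique root $u(\theta,g)$. The root satisfies $|u|\le|\theta|$ and is continuous in $g$.

The common value $r$ of the two sides satisfies $r\ge1/2$ and

$$(r-\pi)(r-1+\pi)=\pi(1-\pi)e^{2\theta}.$$

Solving gives $r=\frac12+\frac12\sqrt{g^2+(1-g^2)e^{2\theta}}$.

Let $u_i(\mathbf x)=u(\theta_i,g_i(\mathbf x))$, and fix $\epsilon\in(0,1/2)$. The approximations in (A2) are uniformly bounded, so we can choose $h_i\in\mathcal H_i$ with

$$e^{\theta_i}\big(\|e^{h_i}-e^{u_i}\|_1+\|e^{-h_i}-e^{-u_i}\|_1\big)\le\epsilon.$$

In trial $t$, let $i=i_t$. If kernel $i$ is sampled for the first time, set $Y_t=\rho_i(\theta_i)$. Otherwise set

$$Y_t=\exp\big(z_i^t(\theta_i+y_th_i(\mathbf x_t))\big).$$

By Lemma 7 and (8), the mean of $Y_t$ given the past and $i_t=i$ is within $\epsilon$ of $\rho_i(\theta_i)$, whatever the current hypothesis is. With $\bar\rho=\frac1m\sum_i\rho_i(\theta_i)\ge1/2$, successive conditioning gives

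$$(\bar\rho-\epsilon)^T\le\mathrm E\prod_{t=1}^TY_t\le(\bar\rho+\epsilon)^T.$$

On the other hand, $a_i^t\in\{0,m\}$ and there are at most $m$ first-time trials. Hence

$$\ln\prod_{t=1}^TY_t=\sum_i\theta_iM_i+\frac1m\sum_i\langle f_i^{T+1},h_i\rangle+O(1)=\sum_i\theta_iM_i+O(\sqrt T).$$

By Lemma 7, the error bound is deterministic. It therefore changes the exponential moment by a factor of at most $e^{O(\sqrt T)}$. Taking logarithms, dividing by $T$, and letting $T\to\infty$ and then $\epsilon\to0$ proves the theorem. □

### Proof of Theorem 6

Fix a kernel and continue the run indefinitely. In this proof, the index $n$ counts only the trials in which this kernel is sampled. Then

$$f_{n+1}=f_n+a_nz_ny_n\phi(\mathbf x_n),\qquad a_n\in[1,b].$$

Each example is independent of the history before it, including $f_n$ and $a_n$. Since the sampling probability is always at least $1/b$, the first $T$ trials contain at least $N=\lfloor T/(2b)\rfloor$ such steps with probability tending to one.

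For $r\in(0,1)$, let $\ell(r)=\ln T/\ln\frac1{1-r}$. Then $\hat R\le r$ if and only if $S\ge\ell(r)$.

**Poor hypotheses have short streaks.** Let $0<r'<r\le1$. The hypothesis is constant during a streak. By a union bound over starting steps, the probability that a hypothesis with error at least $r$ has a streak of length at least $\ell(r')$ is at most

$$T(1-r)^{\ell(r')}=\Big(\frac{1-r}{1-r'}\Big)^{\ell(r')}\to0.\tag{9}$$

**A long streak occurs.** Let $R<r<1$. We show that

$$\Pr(S\ge\ell(r))\to1.\tag{10}$$

Choose $\epsilon>0$ with $R+3\epsilon<r$, and put $K=2b^2/\epsilon$. By rescaling a nearly optimal predictor, choose $h\in\mathcal H$ with $\Pr(yh(\mathbf x)\ge1)\ge1-R-\epsilon$. Let $\pi_n=\Pr_{\mathbf x,y}(yf_n(\mathbf x)<-K)$, and call step $n$ *tame* if $\pi_n\le\epsilon$.

We first show that many steps are tame. Expanding the updates gives

$$0\le\|f_{N+1}\|^2\le b^2N-2\sum_{n\le N}z_n|f_n(\mathbf x_n)|.$$

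Hence $y_nf_n(\mathbf x_n)<-K$ for at most $\epsilon N/4$ steps. These events have conditional probabilities $\pi_n$, so Azuma's inequality gives $\sum_{n\le N}\pi_n\le\epsilon N/2$ with probability tending to one. On that event, at least $N/2$ of the first $N$ steps are tame.

Next, condition on the history at a tame step $n$, and let

$$A=\{(\mathbf x,y):\ yf_n(\mathbf x)\ge-K,\ yh(\mathbf x)\ge1\}.$$

Then $\Pr(A)\ge1-R-2\epsilon$. Suppose that the next $k$ examples all lie in $A$ and are all mistakes, and let $d$ be the displacement of the current hypothesis from $f_n$. At each of these mistakes, $yd(\mathbf x)\le-yf_n(\mathbf x)\le K$. Thus $\|d\|^2$ increases by at most $2bK+b^2$, while $\langle d,h\rangle$ increases by at least 1. As in the argument of Novikoff (1962), Cauchy–Schwarz gives

$$k\le k_0:=\lfloor(2bK+b^2)\|h\|^2\rfloor.$$

This bound does not depend on $n$ or on $\|f_n\|$.

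While the current hypothesis has error above $R+3\epsilon$, the next example is a mistake lying in $A$ with probability at least $\epsilon$. After $k_0$ such examples, no further mistake in $A$ is possible, so the error is at most $R+2\epsilon$. Therefore, with conditional probability at least $\epsilon^{k_0}$, one of $f_n,\dots,f_{n+k_0}$ has error at most $R+3\epsilon$.

Let $\ell=\lceil\ell(r)\rceil$. The first such hypothesis survives the next $\ell$ steps with probability at least $(1-R-3\epsilon)^\ell$. So the $k_0+\ell$ steps starting at $n$ contain a streak of length $\ell$ with conditional probability at least

$$\epsilon^{k_0}(1-R-3\epsilon)^\ell\ge c_0T^{-\gamma},$$

where $c_0>0$ and $\gamma<1$ do not depend on $T$.

Call these $k_0+\ell$ steps an attempt. Start the first attempt at the first tame step, and each later attempt at the first tame step after the previous attempt ends. If at least $N/2$ steps are tame, then at least $J=\lfloor N/(2(k_0+\ell))\rfloor-1$ attempts are completed by step $N$. The probability that the first $J$ attempts take place and all fail is at most $(1-c_0T^{-\gamma})^J$. This tends to zero because $J$ has order $T/\ln T$, which proves (10).

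**Consistency.** Every hypothesis of the kernel has error at least $R$. Hence (9) and (10) give $\hat R\to R$ in probability.

Let $R_*=\min_iR_i$. The remaining claims are trivial if $R_*=1$. Otherwise take $R_*<r'<r<1$. With probability tending to one, the longest streak has length at least $\ell(r')$ by (10). By (9), applied to each kernel, its holder has error below $r$ with probability tending to one. Since $R_*\le R_{\hat k}\le\mathrm{err}(\hat f)$ and there are finitely many kernels, both remaining claims follow. □
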